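# A Single Lyapunov Function for Adaptive Optimization of Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short convergence proof for the algorithm of Campos-Náñez and Patek, which tunes a finite Markov reward process while estimating its unknown parameters. One explicit Lyapunov function replaces the region-by-region analysis of Marbach and Tsitsiklis on which the original argument depends. The theorem is false as printed, and we prove it in corrected form. We keep its structural hypotheses and require bounded rewards, a convex set of unknown parameters, and an estimator with bounded second moment whose mean dynamics are globally asymptotically stable, uniformly over control signals. Almost surely, the estimates are then consistent, and the iterates have the announced limit exactly when the tunable parameters stay bounded and have at most countably many stationary limit points. If the stability is exponential, the average reward converges and its gradient tends to zero with no condition on the iterates. One-state examples show why a correction is needed.**

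## I. Introduction

Regenerative simulation makes it possible to estimate the gradient of the average reward of a Markov chain without solving for its stationary distribution [3]. The algorithm of Marbach and Tsitsiklis [2] uses each regenerative cycle to update both a control vector $u$ and an estimate of the average reward $\lambda(u)$. Campos-Náñez and Patek [1] add a third recursion, which identifies an unknown parameter $\theta^*$ of the model (see also [4]). Their main result [1, Proposition 1] asserts almost sure convergence to a triple $(u,\lambda(u),\theta^*)$ with $\nabla\lambda(u)=0$.

The difficulty is that all the updates share one timescale. The error in the reward estimate biases the gradient estimate, so $\lambda$ need not increase even along the mean dynamics. The proof in [2], which is the closest earlier argument we know, uses different Lyapunov functions in different regions and controls the passages between them. The proof in [1] invokes that analysis and adds a perturbation argument, which in turn needs a convergence rate for the estimator. Related works avoid the bias by changing the algorithm to use independent runs [5], or control it by keeping the ratio of the stepsizes below a threshold [6].

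In this paper we observe that, with $\ell$ denoting the reward estimate and $\kappa$ a large constant, the function

$$W(u,\ell)=e^{\kappa\ell}\left(\lambda(u)-\ell+\frac1\kappa\right)\tag{1}$$

increases strictly along the mean dynamics away from their equilibria. This works for every ratio of the stepsizes, and the verification is the single computation (13). No regions are needed, and no result of [1] or [2] is used.

The statement in [1] cannot be proved literally, because its hypotheses allow $\lambda$ to have no stationary point and allow the estimator to be inconsistent. Under the amended hypotheses of Section II-A, we characterize the paths on which the printed conclusion holds. We also obtain the conclusion of [2], namely that $\lambda(u_m)$ converges and $\nabla\lambda(u_m)\to0$, whenever the squared estimation errors are summable against the stepsizes. The argument of [1] needs this summability for the errors themselves, which is a stronger requirement.

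We have not seen (1) used for this problem. The remaining ingredients are known, and we prove them in the form needed. The formula for the mean update is from [2], and we derive it by likelihood ratios [3]. The estimator is treated by the ODE method [7]. The passage from an ascent inequality to a vanishing gradient is in the spirit of [8], and the use of critical values to handle a vanishing bias follows [9], [10].

Section II gives the model and treats the estimator. Section III describes the algorithm and proves the theorem. Section IV contains the counterexamples, which the proof does not use.

## II. Markov Chains with Unknown Parameters

A chain on $\{1,\dots,N\}$ has transition matrix $P(u,\theta^*)=(p_{ij}(u,\theta^*))$ and earns the reward $g_i(u,\theta^*)$ in state $i$. The control $u$ ranges over $\mathbb R^K$. The unknown $\theta^*$ lies in a compact convex subset $\Theta$ of a Euclidean space, and $\Pi_\Theta$ is the nearest-point projection. We write $\lambda(u)$ for the stationary mean reward under $(u,\theta^*)$.

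Fix a state $i^*$. A *cycle* is a path $i_0=i^*,i_1,\dots,i_T=i^*$ stopped at its first return. Probability and expectation for a cycle drawn from $P(u,\theta^*)$ are written $\Pr_u$ and $E_u$, and $\tau(u)=E_u[T]\ge1$. Gradients of $p_{ij}$, $g_i$, $\lambda$ and $\tau$ are taken in $u$. The constant $C$ may change from line to line.

### A. Standing Assumptions

*Assumption 1:* Every matrix $P(u,\theta)$ is irreducible.

*Assumption 2:* Each $p_{ij}$ and $g_i$ is twice differentiable in $(u,\theta)$, and is bounded on $\mathbb R^K\times\Theta$ together with its first and second derivatives.

*Assumption 3:* There is $\epsilon>0$ such that each $p_{ij}$ either vanishes identically or is everywhere at least $\epsilon$.

Put $L_{ij}=\nabla p_{ij}/p_{ij}$, with $L_{ij}=0$ if $p_{ij}\equiv0$. Then $g_i$, $\nabla g_i$ and $L_{ij}$ are bounded and Lipschitz in $\theta$, uniformly in $u$.

The estimator is driven by a measurable function $\mathcal E(u,\theta)$ of the parameters and the observed cycle, with mean $\bar{\mathcal E}(u,\theta)=E_u[\mathcal E(u,\theta)]$. Its mean dynamics are the projected ODE

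$$\dot y=\bar{\mathcal E}(u(t),y)-\nu,\qquad y\in\Theta,\tag{2}$$

where $\nu$ is the projection of $\bar{\mathcal E}(u(t),y)$ onto the normal cone of $\Theta$ at $y$. Thus $\nu=0$ at interior points.

*Assumption 4:*

1) $E_u\|\mathcal E(u,\theta)\|^2$ is bounded, and $\bar{\mathcal E}$ is Lipschitz in $\theta$, uniformly in $u$.

2) For every piecewise constant control $u(\cdot)$, the solutions of (2) satisfy
$$\|y(t)-\theta^*\|\le\beta(\|y(0)-\theta^*\|,t).$$
Here $\beta(r,t)$ is a fixed continuous function, nondecreasing in $r$ and nonincreasing in $t$, with $\beta(0,t)=0$ and $\beta(r,t)\to0$ as $t\to\infty$.

We call the stability *exponential* if $\beta(r,t)=Are^{-at}$ for some $A,a>0$.

We use the standard fact that the projected ODE of a Lipschitz field on a compact convex set has a unique absolutely continuous solution from each initial point [11]. By the definition of $\nu$, for almost every $t$ and all $\theta\in\Theta$,

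$$\|\dot y\|\le\|\bar{\mathcal E}(u(t),y)\|,\qquad (y-\theta)\cdot\dot y\le(y-\theta)\cdot\bar{\mathcal E}(u(t),y).\tag{3}$$

Adding the second inequality for two solutions and applying Gronwall's inequality shows that, on bounded time intervals, a solution depends continuously on its initial point and on the field in the supremum norm.

*Example 1:* If $(\theta-\theta^*)\cdot\bar{\mathcal E}(u,\theta)\le-a\|\theta-\theta^*\|^2$ for all $u,\theta$ and some $a>0$, then (3) gives exponential stability. This covers the ideal estimator $\mathcal E=\hat\theta-\theta$ of [1], where $\hat\theta$ is an unbiased estimate of $\theta^*$ with bounded second moment.

Our hypotheses differ from those of [1] in two ways. First, we list regularity conditions that are used there without appearing among the assumptions: bounded rewards, convexity of $\Theta$, and the uniform bounds in Assumption 4.1. Second, [1] asks for stability at each fixed $u$, whereas we ask for global stability that is uniform over control signals. Example 3 shows that the former is insufficient, and Remark 1 records what it does yield. Aperiodicity, which [1] assumes, is not needed.

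### B. Preliminaries

*Lemma 1:* Under Assumptions 1–3, each moment of $T$ is bounded uniformly in $u$, and $\tau$ and $\lambda$ are bounded together with their first and second derivatives. Moreover, let $\ell\in\mathbb R$ and $v_n=\sum_{k=n}^{T-1}(g_{i_k}-\ell)$. With all functions evaluated at $(u,\theta^*)$,

$$E_u[v_0]=\tau(\lambda-\ell),\tag{4}$$

$$E_u\Big[\sum_{n=0}^{T-1}\nabla g_{i_n}+\sum_{n=1}^{T-1}v_nL_{i_{n-1}i_n}\Big]=\tau\nabla\lambda+(\lambda-\ell)\nabla\tau.\tag{5}$$

*Proof:* Let $Q$ be $P(u,\theta^*)$ with column $i^*$ replaced by zero. From any state, the chain enters $i^*$ within $N$ steps with probability at least $\epsilon^N$, so $\|Q^N\|_\infty\le1-\epsilon^N$. Hence $\Pr_u(T>k)$ decays geometrically and $(I-Q)^{-1}=\sum_kQ^k$ is bounded, both uniformly in $u$. By the rule for differentiating an inverse, the first two derivatives of $(I-Q)^{-1}$ are bounded too.

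Row $i^*$ of $(I-Q)^{-1}$ lists the expected numbers of visits to the states at times $0,\dots,T-1$. These are $\tau$ times the stationary probabilities [12, §1.7]. Therefore

$$\tau=[(I-Q)^{-1}\mathbf 1]_{i^*},\qquad \tau\lambda=[(I-Q)^{-1}g]_{i^*}.$$

This gives (4) and, since $\tau\ge1$, the bounds on $\tau$ and $\lambda$.

To obtain (5), differentiate (4). Its left side is $\sum_{k\ge0}E_u[\mathbf 1_{\{T>k\}}(g_{i_k}-\ell)]$. The $k$th term is a finite sum over paths, and by the product rule its gradient is

$$E_u\Big[\mathbf 1_{\{T>k\}}\Big(\nabla g_{i_k}+(g_{i_k}-\ell)\sum_{n=1}^kL_{i_{n-1}i_n}\Big)\Big].$$

This has norm at most $C(1+|\ell|)(k+1)\Pr_u(T>k)$. We may thus differentiate term by term and exchange the sums over $k$ and $n$. ■

### C. Estimation

Let $0=t_0<t_1<\cdots$ be the times of the visits to $i^*$, let $T_m=t_{m+1}-t_m$, and let $\mathcal F_m$ be the history up to $t_m$. Cycle $m$ is run under an $\mathcal F_m$-measurable control $u_m$. Starting from $\tilde\theta_0\in\Theta$, set

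$$\tilde\theta_{m+1}=\Pi_\Theta[\tilde\theta_m+\mu\gamma_m\mathcal E_m],\tag{6}$$

where $\mu>0$ and $\mathcal E_m$ is $\mathcal E(u_m,\tilde\theta_m)$ evaluated on cycle $m$. Write $\delta_m=\|\tilde\theta_m-\theta^*\|$.

*Assumption 5:* The $\gamma_m$ are positive and deterministic, with $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$.

*Lemma 2:* Under Assumptions 1–5, $\delta_m\to0$ almost surely. If the stability is exponential, then also $\sum\gamma_m\delta_m^2<\infty$ almost surely.

*Proof:* Absorb $\mu$ into the stepsizes. Fix an integer $s\ge1$, and cut the indices into consecutive blocks $[m_j,m_{j+1})$, each as short as possible subject to its stepsizes summing to at least $s$. Each block sum is at most $s+\max_k\gamma_k$.

In block $j$, solve (2) from $\tilde\theta_{m_j}$, holding each control $u_k$ for time $\gamma_k$. For $m_j\le k\le m_{j+1}$, let $y_k$ be the solution at time $\gamma_{m_j}+\dots+\gamma_{k-1}$, and put $D_k=\|\tilde\theta_k-y_k\|^2$. Then $y_k$ is $\mathcal F_k$-measurable and $D_{m_j}=0$.

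By (3), the solution moves by at most $C\gamma_k$ during step $k$, and

$$\|y_{k+1}-\tilde\theta_k\|^2\le D_k+2\gamma_k(y_k-\tilde\theta_k)\cdot\bar{\mathcal E}(u_k,y_k)+C\gamma_k^2.$$

Since $\Pi_\Theta$ is nonexpansive, $D_{k+1}\le\|\tilde\theta_k+\gamma_k\mathcal E_k-y_{k+1}\|^2$. Expanding this square and using the Lipschitz bound on $\bar{\mathcal E}$ gives $D_{k+1}\le(1+C\gamma_k)D_k+\zeta_k$, where

$$\zeta_k=2\gamma_k(\tilde\theta_k-y_k)\cdot\big(\mathcal E_k-\bar{\mathcal E}(u_k,\tilde\theta_k)\big)+C\gamma_k^2(1+\|\mathcal E_k\|^2).$$

The series $\sum\zeta_k$, taken over all blocks, converges almost surely: its first part is an $L^2$-bounded martingale, and its second part has finite expectation. Also $E\zeta_k\le C\gamma_k^2$. Let $\Gamma_j$ be the sum of $\gamma_k^2$ over block $j$. The discrete Gronwall inequality, applied first on each path and then to expectations, gives

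$$\max_{m_j\le k\le m_{j+1}}D_k\to0\ \text{ almost surely},\qquad ED_k\le C_s\Gamma_j.$$

On the other hand, Assumption 4.2 gives

$$\delta_k\le\beta(\delta_{m_j},0)+\sqrt{D_k},\qquad \delta_{m_{j+1}}\le\beta(\delta_{m_j},s)+\sqrt{D_{m_{j+1}}}.\tag{7}$$

Hence $\limsup\delta_k\le\beta(\beta(\operatorname{diam}\Theta,s),0)$. Letting $s\to\infty$ proves the first claim.

In the exponential case, choose $s$ with $Ae^{-as}\le\frac12$. The second inequality in (7) yields $E\delta_{m_{j+1}}^2\le\frac12E\delta_{m_j}^2+2C_s\Gamma_j$, so $\sum_jE\delta_{m_j}^2<\infty$. The first then yields $\sum_k\gamma_kE\delta_k^2\le C\sum_j(E\delta_{m_j}^2+\Gamma_j)<\infty$. ■

## III. Adaptive Optimization

Fix any $\eta>0$ and initial values $u_0,\tilde\lambda_0$. The algorithm of [1] couples (6) with

$$u_{m+1}=u_m+\gamma_m\Big[\sum_{n=t_m}^{t_{m+1}-1}\nabla g_{i_n}+\sum_{n=t_m+1}^{t_{m+1}-1}\tilde v_nL_{i_{n-1}i_n}\Big],\tag{8}$$

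$$\tilde\lambda_{m+1}=\tilde\lambda_m+\eta\gamma_m\tilde v_{t_m}.\tag{9}$$

Here $\tilde v_n=\sum_{k=n}^{t_{m+1}-1}(g_{i_k}-\tilde\lambda_m)$, and $g$, $\nabla g$ and $L$ are evaluated at $(u_m,\tilde\theta_m)$. The cycle itself is drawn from $P(u_m,\theta^*)$.

### A. Convergence of the Recursion

Put $x_m=(u_m,\tilde\lambda_m)$ and write (8)–(9) as $x_{m+1}=x_m+\gamma_mH_m$. Let $h_m=E[H_m\mid\mathcal F_m]$. For $x=(u,\ell)$ define

$$d(x)=\lambda(u)-\ell,\qquad q(x)=\big(\|\nabla\lambda(u)\|^2+d(x)^2\big)^{1/2},$$

and abbreviate $d_m=d(x_m)$ and $q_m=q(x_m)$. By Lemma 1, $q$ is Lipschitz. Our aim is to show that $q_m\to0$.

Counting terms in (8)–(9) gives

$$\|H_m\|\le C(1+|\tilde\lambda_m|)T_m^2.\tag{10}$$

Likewise, replacing $\tilde\theta_m$ by $\theta^*$ changes $H_m$ by at most $C(1+|\tilde\lambda_m|)T_m^2\delta_m$. So Lemma 1, applied at $u_m$, gives

$$h_m=\big(\tau\nabla\lambda+d_mb_m,\ \eta\tau d_m\big)+O\big((1+|\tilde\lambda_m|)\delta_m\big),\tag{11}$$

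where $b_m=\nabla\tau(u_m)$. The only property of $b_m$ we use is a deterministic bound $\|b_m\|\le B$.

In (8) we have followed [2] in omitting $n=t_m$ from the second sum. Keeping that term for $m\ge1$, as the formula printed in [1] does, adds the bounded vector $\tau L_{i_{t_m-1}i^*}(u_m,\theta^*)$ to $b_m$. The proof therefore covers both versions.

Take $W$ as in (1), with $\kappa=(1+B^2)/(2\eta)$. Its gradient in $(u,\ell)$ is

$$\nabla W=e^{\kappa\ell}\,(\nabla\lambda,\ \kappa d).\tag{12}$$

For $\|b\|\le B$ we have $|d\,b\cdot\nabla\lambda|\le\frac12\|\nabla\lambda\|^2+\frac12B^2d^2$. Since $\tau\ge1$, it follows that

$$\nabla W\cdot(\tau\nabla\lambda+d\,b,\ \eta\tau d)=e^{\kappa\ell}\big(\tau\|\nabla\lambda\|^2+d\,b\cdot\nabla\lambda+\kappa\eta\tau d^2\big)\ \ge\ \tfrac12e^{\kappa\ell}q^2.\tag{13}$$

This also explains the choice of $W$. For large $\kappa$ the field $(\nabla\lambda,\kappa d)$ makes an acute angle with the mean update, and $e^{\kappa\ell}$ is an integrating factor that turns this field into a gradient.

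On each strip $\{|\ell|\le R\}$, Lemma 1 shows that $W$ is bounded together with its first and second derivatives. The next lemma confines the iterates to such a strip and disposes of the noise.

*Lemma 3:* Under Assumptions 1–3 and 5, almost surely $(\tilde\lambda_m)$ is bounded and the following series converge:

$$\sum\gamma_m^2\|H_m\|^2,\qquad\sum\gamma_m(H_m-h_m),\qquad\sum\gamma_m\nabla W(x_m)\cdot(H_m-h_m).$$

*Proof:* By Lemma 1, $\sum\gamma_m^2T_m^4$ has finite expectation, so it is almost surely finite. In particular $\eta\gamma_mT_m\le1$ for all large $m$. For those $m$, (9) expresses $\tilde\lambda_{m+1}$ as a convex combination of $\tilde\lambda_m$ and values of $g$. Hence $(\tilde\lambda_m)$ is bounded, and the first series converges by (10).

In the other two series, multiply the $m$th term by $\mathbf 1_{\{|\tilde\lambda_m|\le R\}}$, where $R$ is an integer. The resulting terms are martingale differences with second moments at most $C_R\gamma_m^2$, so the modified series converge almost surely. On almost every path, some $R$ makes all the indicators equal to one. ■

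*Lemma 4:* Under the same assumptions, on almost every path there are constants $c,C>0$ and a bounded sequence $(Y_m)$ such that $Y_m-W(x_m)\to0$ and

$$Y_{m+1}-Y_m\ge\gamma_m(c\,q_m^2-C\delta_m^2).\tag{14}$$

*Proof:* Fix a path as in Lemma 3, so that all $x_m$ lie in one strip. By (11)–(13),

$$\nabla W(x_m)\cdot h_m\ge2c\,q_m^2-Cq_m\delta_m\ge c\,q_m^2-C\delta_m^2.$$

Taylor's formula on the strip then gives $W(x_{m+1})-W(x_m)\ge\gamma_m(c\,q_m^2-C\delta_m^2)+\xi_m$, where

$$\xi_m=\gamma_m\nabla W(x_m)\cdot(H_m-h_m)-C\gamma_m^2\|H_m\|^2.$$

The series $\sum\xi_m$ converges by Lemma 3. Take $Y_m=W(x_m)+\sum_{k\ge m}\xi_k$. ■

Let $Z$ denote the set of those limit points of $(u_m)$ at which $\nabla\lambda=0$.

*Proposition 1:* Under Assumptions 1–5, for all $\eta,\mu>0$, the recursion (6), (8), (9) has the following properties with probability one.

1) $\tilde\theta_m\to\theta^*$.

2) $\nabla\lambda(u_m)\to0$, and $\tilde\lambda_m$ and $\lambda(u_m)$ converge to a common limit, provided that either
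 - (a) $\sum\gamma_m\delta_m^2<\infty$, which is automatic if the stability is exponential; or
 - (b) $(u_m)$ is bounded and $\lambda(Z)$ has empty interior.

3) $(u_m,\tilde\lambda_m,\tilde\theta_m)$ converges to a triple $(u,\lambda(u),\theta^*)$ with $\nabla\lambda(u)=0$ if and only if $(u_m)$ is bounded and $Z$ is at most countable.

*Proof:* Part 1 and the assertion about exponential stability are Lemma 2. Fix a path on which $\delta_m\to0$ and Lemmas 3 and 4 hold.

*The sequence $(Y_m)$ converges under (a) or (b).* Under (a), the sequence $Y_m+C\sum_{k<m}\gamma_k\delta_k^2$ is bounded and, by (14), nondecreasing. So $(Y_m)$ converges.

Under (b), suppose that $\liminf Y_m<\limsup Y_m$. Choose $w$ strictly between them and not of the form $e^{\kappa\lambda(u)}/\kappa$ with $u\in Z$. Infinitely many $m$ satisfy $Y_m\ge w>Y_{m+1}$. For these $m$, (14) gives

$$c\,q_m^2<C\delta_m^2,\qquad w\le Y_m<w+C\gamma_m\delta_m^2.$$

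A limit point $(u,\ell)$ of the corresponding $x_m$ therefore has $q=0$ and $W=w$. Then $u\in Z$ and $w=e^{\kappa\lambda(u)}/\kappa$, a contradiction.

*Consequently $q_m\to0$.* Fix $s>0$, and let $n(m)$ be the least $n$ with $\sum_{k=m}^{n-1}\gamma_k\ge s$. Summing (14), and using the convergence of $(Y_m)$ together with $\delta_m\to0$, we get

$$\sum_{k=m}^{n(m)-1}\gamma_kq_k^2\to0.$$

So there are indices $k(m)\in[m,n(m))$ with $q_{k(m)}\to0$. Since $(h_k)$ is bounded and $\sum\gamma_k(H_k-h_k)$ converges,

$$\|x_{k(m)}-x_m\|\le s\sup_k\|h_k\|+o(1).$$

As $q$ is Lipschitz, $\limsup q_m\le Cs$ with $C$ independent of $s$. Let $s\to0$.

*Conclusion.* We now have $\nabla\lambda(u_m)\to0$ and $d_m\to0$. Hence $e^{\kappa\tilde\lambda_m}=W(x_m)/(d_m+1/\kappa)$ converges. Its limit is positive because $(\tilde\lambda_m)$ is bounded. Thus $\tilde\lambda_m$ converges, and $\lambda(u_m)=\tilde\lambda_m+d_m$ has the same limit. This proves part 2.

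In part 3, necessity is immediate. Conversely, the stated conditions imply (b), so $Z$ is the whole limit set of $(u_m)$. By Lemma 3, $u_{m+1}-u_m\to0$, and a bounded sequence with vanishing increments has a connected limit set. A nonempty connected subset of $\mathbb R^K$ that is at most countable is a single point. So $(u_m)$ converges, and parts 1 and 2 identify the limit of the triple. ■

*Remark 1:* Assumption 4 entered only through Lemma 2. For any $\mathcal F_m$-measurable estimates in $\Theta$, the implications in parts 2 and 3 hold almost surely on the event $\{\delta_m\to0\}$.

In particular, suppose that Assumption 4.2 holds only for each constant control $u$, with its own function $\beta_u$, and that $\bar{\mathcal E}$ is continuous in $u$. On a path where $u_m\to u_\infty$, the fields $\bar{\mathcal E}(u_m,\cdot)$ converge uniformly on $\Theta$. By continuous dependence, (7) then holds with $\beta_{u_\infty}$ and an additional $o(1)$ term, so again $\delta_m\to0$. Under this fixed-control hypothesis, the conclusion printed in [1] therefore holds on almost every path on which $(u_m)$ converges. It cannot hold on any other path.

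## IV. One-State Chains: an Illustration of the Hypotheses

### A. Formulation

With a single state, $T=1$ and $L=0$. Take $K=1$, $\mu=1$ and $\theta^*=0$. The algorithm is deterministic, and

$$\Delta_m:=u_{m+1}-u_m=\gamma_m\,\partial_ug(u_m,\tilde\theta_m).$$

In Examples 3 and 4, $\Theta$ is a disc centered at $0$ in $\mathbb C\cong\mathbb R^2$, and

$$g(u,\theta)=f(u)+\operatorname{Re}z,\qquad z=\theta e^{-\mathrm iu}.$$

Then $\lambda=f$ and $\partial_ug=f'(u)+\operatorname{Im}z$. In those two examples we write $z_m=\tilde\theta_me^{-\mathrm iu_m}$, and take stepsizes satisfying Assumption 5 with $\sum\gamma_m^2$ sufficiently small.

### B. Examples: Failure of the Printed Statement

*Example 2:* **(No stationary point)** Let $\Theta=[-1,1]$, $\mathcal E=-\theta$ and $g=\arctan u$. All the hypotheses of [1] and of this paper hold, but $\lambda'$ never vanishes. So convergence to a stationary point cannot be asserted unconditionally. The choice $g=u$, which the printed hypotheses also allow, shows that even $\nabla\lambda(u_m)\to0$ can fail when rewards are unbounded.

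*Example 3:* **(Stability for each fixed control is insufficient)** We borrow the rotating-frame device of [13]. Let $\Theta$ have radius $5$, let $f=0$, and set

$$\mathcal E(u,\theta)=e^{\mathrm iu}\big(-z+\tfrac52\mathrm i\operatorname{Re}z\big).$$

For fixed $u$ the ODE is $\dot z=-z+\frac52\mathrm i\operatorname{Re}z$, a real linear system with double eigenvalue $-1$. It is globally exponentially stable, with constants independent of $u$. Projection onto the disc only shrinks its solutions radially.

In the algorithm, however, the frame rotates. While the projection is inactive, $z_{m+1}=z_m+\gamma_mG(z_m)+O(\gamma_m^2)$, where in the coordinates $z=a+\mathrm ib$,

$$G(a,b)=\big(b^2-a,\ \tfrac52a-b-ab\big).$$

This field vanishes at $z^*=4+2\mathrm i$, where its Jacobian has trace $-6$ and determinant $3$. Hence some positive definite quadratic form $V$ in $z-z^*$ satisfies $\nabla V\cdot G\le0$ on a small ellipse $\{V\le\rho\}$. We take this ellipse to lie in the interior of $\Theta$ and to exclude $0$.

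For $z_m$ in the ellipse, $V(z_{m+1})\le V(z_m)+C\gamma_m^2$. If $z_0=z^*$ and $C\sum\gamma_m^2\le\rho$, induction keeps $z_m$ in the ellipse forever. Thus $\tilde\theta_m\not\to\theta^*$.

*Example 4:* **(The exponent in condition (a) is sharp)** Choose a smooth bounded $f$ with $f''$ bounded and $|f'|\le1$, such that

- $f'(u)\ge-1/(128u)$ for $u\ge1$;
- $f'=1$ on a sequence of unit intervals tending to $+\infty$.

Such a function exists because $\int^\infty du/u=\infty$, so each steep rise can be undone by a long, slow descent. Let $\Theta$ be the unit disc and set

$$\mathcal E(u,\theta)=\big(-|\theta|^2+\mathrm i\,\partial_ug(u,\theta)\big)\theta.$$

Under any control, (2) gives $\frac{d}{dt}|y|=-|y|^3$. Hence Assumptions 1–5 hold.

Start from $u_0=1$ and $z_0=\mathrm i/2$. Before projection,

$$z_{m+1}=z_m(1-\gamma_m\delta_m^2+\mathrm i\Delta_m)e^{-\mathrm i\Delta_m}=z_m\exp\big(-\gamma_m\delta_m^2+O(\gamma_m^2)\big).$$

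Put $a_m=\exp(-\sum_{k<m}\gamma_k\delta_k^2)$. Since $\sum\gamma_m^2$ is small, induction shows that the projection never acts and that

$$a_m/4\le\operatorname{Im}z_m\le\delta_m\le a_m.$$

In particular $a_{m+1}^{-1}-a_m^{-1}\le2\gamma_ma_m$.

We claim that $u_m\ge\max\{1,1/(16a_m)\}$. This is true for $m=0$. If it holds at $m$, then $f'(u_m)\ge-a_m/8$, and so

$$\Delta_m\ge\gamma_ma_m/8\ge(a_{m+1}^{-1}-a_m^{-1})/16,$$

which proves it at $m+1$.

By Lemma 2, $a_m\le4\delta_m\to0$. Therefore $u_m\to\infty$ with vanishing increments, and $\lambda'(u_m)=1$ infinitely often. Yet for every $\alpha>2$,

$$\sum_m\gamma_m\delta_m^\alpha\le\sum_m\gamma_m\delta_m^2a_m^{\alpha-2}\le C_\alpha\sum_m\big(a_m^{\alpha-2}-a_{m+1}^{\alpha-2}\big)<\infty.$$

So the proviso in part 2 of Proposition 1 cannot be dropped, and the exponent $2$ in (a) cannot be increased.

## V. Conclusions

The function (1) reduces the analysis of the coupled control and reward recursions to one ascent inequality, for any ratio of their stepsizes. Under Assumptions 1–5, this inequality yields the limit announced in [1] on almost every path where the controls are bounded and have at most countably many stationary limit points. With an exponentially stable estimator, it yields a convergent average reward and a vanishing gradient without either restriction. The estimation error enters the inequality only through its square, and Example 4 shows that this dependence is the best possible.
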